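# How Far Majorization–Minimization Travels in Truncated CVaR Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated conditional value at risk (CVaR) regression minimizes the sum of $w$ consecutively ranked absolute residuals out of $n$. Wu, Cui, Li, and Sun solve it by majorization–minimization (MM) and prove that cluster points are critical. We determine how far this algorithm moves. The setting is Gaussian linear regression in fixed dimension, with a fixed start $x^0$ different from the truth $x^*$, a vanishing $\ell_1$ penalty, exact subproblem solutions, and standard tie breaking. Let $J=q^2\|x^0-x^*\|^2/(2\sigma^2)$, where $\sigma$ is the noise level and $q$ is the normal quantile at which the ranks are located. If $w\to\infty$ and $\limsup Jw/\log n<1$, the largest distance from an iterate to $x^0$ is $e^{(J+o(1))w}/n$ in probability. The exponent depends on neither the dimension nor the proximal parameters. For $w\sim\gamma\log n$, the iterates stay polynomially close to $x^0$ exactly when $\gamma<1/J$, although the population objective is strictly convex. A second result confines the iterates for the value at risk ($w=1$) in large dimension, under small proximal terms and a particular tie rule.

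**Keywords:** truncated CVaR • value at risk • difference-of-convex algorithm • large deviations • Poisson hyperplanes

## 1. Introduction

Risk-sensitive regression lets the user choose which ranks of the losses enter the objective. Let $A\in\mathbb R^{n\times d}$ have rows $a_i^\top$, let $b\in\mathbb R^n$, and write $\|z\|_{(k)}$ for the sum of the $k$ largest absolute entries of $z$. Wu et al. (2023) consider

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=\|Ax-b\|_{(k+w)}-\|Ax-b\|_{(k)}+w\lambda\|x\|_1. \tag{1}$$

This is $w$ times their model (7) with the absolute value loss. We call the ranks $k+1,\dots,k+w$ the *window*. The choice $w=1$ gives the value at risk (VaR). Their MM algorithm linearizes the second norm and adds proximal terms, and their Theorem 4 shows that its cluster points are critical.

One would like to strengthen this to a guarantee on solution quality, at least for benign data. The Gaussian model

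$$b_i=a_i^\top x^*+\sigma\epsilon_i,\qquad (a_i,\epsilon_i)\ \text{independent }\mathcal N(0,I_{d+1}),\qquad\sigma>0, \tag{2}$$

is a natural test. Every population quantile of the absolute residual is a multiple of $(\sigma^2+\|x-x^*\|^2)^{1/2}$, which is strictly convex and minimized at $x^*$.

The decomposition (1) has been used by several authors. Bertsimas and Mazumder (2014) apply it with $w=1$ and prove a convergence rate for a stationarity measure. Hu et al. (2020) and Liu and Pang (2023) develop difference-of-convex methods for general windows, and You and Liu (2026) study the robustness of the estimator. Criticality is weaker than directional stationarity (Pang et al. 2017), and Krivulin (1992) counts the local minimizers for $w=1$ and $\lambda=0$. For a different class of rank-weighted losses, Tu et al. (2026) obtain statistical guarantees for a subgradient method. To our knowledge, this literature does not determine where MM stops on random data, or how the answer depends on $w$.

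Our main result is a pair of bounds with the same exponent: for growing windows below an explicit multiple of $\log n$, MM travels the distance $e^{(J+o(1))w}/n$. In this range, the criticality theorem cannot be upgraded to consistency, or even to a fixed reduction of the initial error.

The exponent has a simple explanation. Apart from the penalty, the gradient of $F$ is a sum of $w$ signed feature vectors. This sum nearly vanishes with probability about $e^{-Jw}$, and the window is renewed whenever $x$ moves by about $w/n$. The difficulty is that the path depends on the same data, and a single observation can affect distant parts of it. We show that the past trajectory lies in a thin cone, so that almost all observations in a window ahead can be resampled without changing the past. We then build from these observations a trap whose probability has the optimal exponent.

The use of cones is borrowed from regeneration arguments for random walks in random environments (Comets and Zeitouni 2004). Counting local modifications is in the spirit of Burton and Keane (1989), and the change of measure is standard (Dembo and Zeitouni 1998).

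Section 2 specifies the algorithm. Section 3 proves the main theorem, and Section 4 treats the VaR. Proofs of the supporting results are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(p,r)$ for a closed ball. "With high probability" (whp) means with probability tending to one. The constants $c,C>0$ may change from line to line.

With exact subproblem solutions, iteration (24) of Wu et al. (2023) is

$$x^{\nu+1}=\arg\min_x\Big\{\|Ax-b\|_{(k+w)}+w\lambda\|x\|_1-\langle\zeta^\nu,Ax\rangle+\tfrac12\|x-x^\nu\|_{M_\nu}^2\Big\}, \tag{3}$$

where $M_\nu=\rho_\nu I+c_\nu A^\top A$ and $\zeta^\nu\in\partial\|\cdot\|_{(k)}(Ax^\nu-b)$. The parameters are deterministic and may depend on $n$. For each $n$, we assume that they are bounded, that $c_\nu\ge0$, and that $\inf_\nu\rho_\nu>0$. Ties at rank $k$ are resolved by one of three rules:

- **(T1)** Prefer smaller indices.
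- **(T2)** Give the tied observations equal weights.
- **(T3)** Keep $\zeta^{\nu-1}$ if it is still a subgradient, and otherwise use (T1).

We run (3) indefinitely and study

$$\Delta:=\sup_{\nu\ge0}\|x^\nu-x^0\|.$$

An upper bound on $\Delta$ therefore holds under any stopping test.

**Lemma 1.** *The objective is nonincreasing along the segment from $x^\nu$ to $x^{\nu+1}$, and decreases by at least $\frac12\|x^{\nu+1}-x^\nu\|^2_{M_\nu}$.*

*Proof.* The function minimized in (3) is convex with minimum at $x^{\nu+1}$, so it is nonincreasing along the segment. It exceeds $F$ by $\|Ax-b\|_{(k)}-\langle\zeta^\nu,Ax\rangle$ plus the proximal term. Both are convex with minimum at $x^\nu$, so both are nondecreasing along the segment. ∎

In all proofs, we rescale to $\sigma=1$, which replaces $M_\nu$ by $\sigma M_\nu$. Put

$$h=x^0-x^*,\qquad s^2=1+\|h\|^2,\qquad r_i=a_i^\top x^0-b_i,\qquad g_i=\operatorname{sign}(r_i)a_i.$$

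Gaussian conditioning gives

$$g_i\ \big|\ |r_i|\ \sim\ \mathcal N(|r_i|h/s^2,\Sigma),\qquad \Sigma=I-hh^\top/s^2. \tag{4}$$

Let $t_0$ be the $k$th largest $|r_i|$. The corresponding observation is the *pivot*.

## 3. The Distance Traveled by the MM Algorithm

For $\alpha\in(0,1)$, define $q>0$ by $\mathbb P(|\mathcal N(0,1)|>q)=\alpha$, and set

$$J=\frac{q^2\|x^0-x^*\|^2}{2\sigma^2}.$$

**Theorem 1.** *In model (2), fix $d\ge1$, $\sigma$, and $x^0\ne x^*$. Let $n\to\infty$ with $k/n\to\alpha$, $0\le\lambda\to0$, $w\to\infty$, and $w=O(\log n)$. Under any of (T1)–(T3), the following hold for every $\varepsilon>0$.*

*(a) With high probability, $n\Delta\ge\min\{e^{(J-\varepsilon)w},n^{1-\varepsilon}\}$.*

*(b) If $\limsup Jw/\log n<1$, then whp $n\Delta\le e^{(J+\varepsilon)w}$.*

**Corollary 1.** *Suppose in addition that $w/\log n\to\gamma$. If $\gamma<1/J$, then $\Delta=n^{-(1-\gamma J)+o(1)}$ in probability. If $\gamma\ge1/J$, then whp $\Delta\ge n^{-\varepsilon}$ for each $\varepsilon>0$.*

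For example, for a window at the median and $\|x^0-x^*\|=\sigma$, the threshold is $w\approx4.4\log n$. Equivalently, if $w\sim\gamma\log n$, every fixed start with $0<\|x^0-x^*\|<(\sigma/q)\sqrt{2/\gamma}$ is returned asymptotically unchanged.

The theorem covers a start at the origin. It does not cover a start computed from the same data, and it does not locate the limit when $\gamma\ge1/J$.

### 3.1. A Poisson Model of the Window

Choose orthonormal coordinates in which $h$ is a positive multiple of $e_1$, and write $y=(y_1,y_\perp)$. Let $\mu=qh/s$, so that $J=\frac12\mu^\top\Sigma^{-1}\mu$. Denote the densities of $\mathcal N(\mu,\Sigma)$ and $\mathcal N(0,\Sigma)$ by $\varphi_\mu$ and $\varphi_0$.

Let $N$ be $n$ times the density of $|r_i|$ at $t_0$. Since $t_0\to qs$ in probability, $N$ is of order $n$. In the variable $y=N(x-x^0)$, an observation near the window is represented by the affine function

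$$\ell_i(y)=u_i+g_i^\top y,\qquad u_i=N(|r_i|-t_0).$$

For $\ell=(u,g)$ and $p=(y,t)\in\mathbb R^{d+1}$, write $\ell[p]=\ell(y)-t$ and $\bar g=(g,-1)$. We call $\|\bar g\|$ the *weight* of $\ell$, and say that $\ell$ *meets* a set if its graph does.

Consider a finite family of such functions that contains the pivot. Suppose $k'$ of them have $u\ge0$ and at least $w$ have $u<0$. Its *levels* $t^+(y)$ and $t^-(y)$ are the values of rank $k'$ and $k'+w$ at $y$. The *local iteration* is MM applied to the sum of the values ranked $k'+1,\dots,k'+w$, plus the rescaled penalty. It starts at $y^0=0$ and has proximal matrices $P_\nu=M_\nu/N$. Lemma 1 applies to it. Put $p^\pm(y)=(y,t^\pm(y))$ and $p_\nu^\pm=p^\pm(y^\nu)$.

Call $\ell$ *inert up to $j$* if $\ell[p_i^+]>0$ for all $i\le j$, or if $\ell[p_i^-]<0$ for all $i\le j$. We repeatedly use the following fact.

> **Invariance.** Adding or deleting functions that are inert up to $j$ does not change $p_0^\pm,\dots,p_j^\pm$.

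Indeed, a function of the first kind changes $k'$ by one and contributes the same affine term to the convex part and to the linearization. A function of the second kind contributes to neither. Ties are unaffected. By induction, each strongly convex subproblem is unchanged near its minimizer, up to a constant.

Throughout, $L$ satisfies $e^{cw}\le L\le\min\{e^{(J+1)w},n^{1-3\kappa}\}$ for some fixed $c,\kappa>0$. Put $\tau=n^{-\kappa}$, $\mathbb B=B(0,wL)\subset\mathbb R^{d+1}$, and $\Lambda_0=du\,\varphi_\mu(g)\,dg$.

**Lemma 2.** *Up to an event of vanishing probability, $N(x^\nu-x^0)$ can be coupled to agree with the following local iteration for as long as the points $p^\pm_\nu$ of the latter lie in $\mathbb B$. Conditionally on the pivot and the matrices $P_\nu$:*

*(a) the other functions form a Poisson process $\Pi$ on $\{|u|\le N\tau,\ \|g\|\le w^{2/3}\}$, whose intensity has density $e^{o(1)(1+\|g\|)}$ relative to $\Lambda_0$;*

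*(b) the pivot has $\|g\|\le w^{2/3}$, and $P_\nu=\theta_\nu(I+o(1))$ for scalars $\theta_\nu>0$.*

*The $o(1)$ terms are uniform, and the index order is given by independent uniform marks.*

We work in this conditional model from now on. For a measure or point set $\Lambda$, define the *flux*

$$V_\Lambda(p,p')=\int\big(1\{\ell[p']>0\}-1\{\ell[p]>0\}\big)\,\bar g\;d\Lambda(\ell),$$

with components $V^y\in\mathbb R^d$ and $V^t\in\mathbb R$. Integration over $u$ gives, for $p'-p=(v,t)$,

$$V^t_{\Lambda_0}=t-\mu^\top v,\qquad V^y_{\Lambda_0}=\Sigma v-\mu V^t_{\Lambda_0}. \tag{5}$$

Almost surely, only $O(1)$ graphs pass through any point. Thus ties and the penalty contribute $o(w)$ to subgradients. By the definition of the levels,

$$V_\Pi^t(p^+(y),p^+(y'))=O(1),\qquad V_\Pi^t(p^+(y),p^-(y'))=-w+O(1). \tag{6}$$

Every subgradient at $y'$ of the subproblem formed at $y=y^\nu$ equals

$$V_\Pi^y(p^+(y),p^-(y'))+P_\nu(y'-y)+o(w). \tag{7}$$

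Likewise, the gradient of the objective, where it exists, is $V^y_\Pi(p^+(y),p^-(y))+o(w)$.

### 3.2. The Shape of the Trajectory

For $\beta,\delta\in(0,1)$, define

$$G_\beta=\{g:\|g\|\le1/\beta,\ |g_1-\mu_1|\ge\beta\},\qquad \mathcal K_\delta=\{v:\|v_\perp\|\le\delta v_1\}.$$

For a set $W$ of functions, let

$$\operatorname{dev}_K(z,W)=\sup_{p,p'\in B(z,Kw)}\|V_{\Pi\cap W}(p,p')-V_{\Lambda_0|_W}(p,p')\|.$$

**Lemma 3.** *Fix $\delta,K>0$.*

*(a) There are constants $K_1(\delta)$ and $K_0\ge K_1(1)$ such that whp every step from a point with $\|y\|\le L$ has length at most $K_0w$, and*

$$|t^\pm(y')-t^\pm(y)-\mu^\top(y'-y)|\le\delta\|y'-y\|+K_1(\delta)w \tag{8}$$

*for all $\|y\|,\|y'\|\le2L$ and all four choices of signs.*

*(b) For large $n$, uniformly over $z\in\mathbb B$ and deterministic $W$, we have $\mathbb P(\operatorname{dev}_K(z,W)>\delta w)\le e^{-cw}$, where $c=c(\delta,K)>0$.*

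*(c) If $\beta$ is small enough, then whp the following holds for all $p\in\mathbb B$. The functions of $\Pi$ meeting $B(p,d+2)$ have total weight at most $\delta w$. So do those that meet $B(p,Kw)$ and have slope outside $G_\beta$.*

Let $\nu_*$ be the first index with $\|y^\nu\|>L$, or $\infty$ if there is none. By Lemmas 2 and 3(a), whp $N\Delta>L$ if and only if $\nu_*<\infty$.

A *site* is a point of $\mathbb Z^{d+1}\cap\mathbb B$. Given $\delta'$, $K$, and deterministic sets $U_z$ of functions, call the site $z$ *good* if $\operatorname{dev}_K(z,W)\le\delta'w$ both for the set $W$ of all functions and for $W=U_z^c$.

**Lemma 4.** *Fix $\delta\in(0,1)$, any sufficiently small $\delta'$, and any sufficiently large $K$. For every sufficiently small $\varepsilon_0>0$, with $D=e^{\varepsilon_0w}$, the following hold whp.*

*(a) For all $i<j<\nu_*$,*

$$y^i-y^j\in\mathcal K_{\delta/2}+B(0,D^{2/3}). \tag{9}$$

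*(b) If $\nu_*<\infty$, there are at least $L/(10D)$ indices $j<\nu_*$, with iterates at mutual distance at least $D$, such that the site nearest $p_j^+$ is good and $y^i-y^j\in\mathcal K_\delta$ for all $i\le j$.*

Thin cones produce inert functions as follows. Take $\delta=\beta^2/8$, and suppose that $g\in G_\beta$ and $|\ell[\hat z]|\le R$ at some point $\hat z$. If $p-\hat z=(v,t)$ satisfies

$$v\in\mathcal K_\delta,\qquad v_1>4R/\beta,\qquad |t-\mu^\top v|\le\delta\|v\|+R, \tag{10}$$

then $\ell[p]$ has the sign of $g_1-\mu_1$. To see this, write

$$\ell[p]=(g_1-\mu_1)v_1+\ell[\hat z]+g_\perp^\top v_\perp-(t-\mu^\top v).$$

The last three terms total at most $2R+3\beta v_1/8<\beta v_1$ in absolute value.

### 3.3. Proof of the Lower Bound

We may assume that $\varepsilon$ is small, and constant factors such as $N/n$ can be absorbed into $\varepsilon$. Take $L=\min\{e^{(J-\varepsilon)w},n^{1-\varepsilon}\}$. We must show that $\mathbb P(\nu_*=\infty)\to0$.

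Fix a small $\eta>0$ and let $K_2=K_0+1$. Choose $\beta$ small enough for Lemma 3(c) with parameters $(\eta,K_2)$, and such that $K_2\int_{G_\beta^c}\varphi_\mu<\eta/2$. Put $\delta=\beta^2/8$ and

$$U_z=\{\ell:\ g\in G_\beta,\ |\ell[z]|\le K_2w\}.$$

Take $D$ from Lemma 4.

**The cost of stopping at a site.** Let $\mathcal A_z$ be the event that, for some integer $m\in[0,K_2w]$,

$$\|V_{\Pi\cap U_z}(z,z-(0,m))-(0,-w)\|\le4\eta w.$$

For fixed $m$, let $Z$ be the sum of $J-\mu^\top\Sigma^{-1}g=\log(\varphi_0/\varphi_\mu)(g)$ over the functions counted in this flux. The inequality forces $Z\ge(J-C\eta)w$. The exponential formula for Poisson processes gives

$$\mathbb Ee^Z=\exp\Big(m\int_{G_\beta}(\varphi_0-\varphi_\mu)+o(w)\Big)\le e^{\eta w}.$$

Hence $\mathbb P(\mathcal A_z)\le e^{-(J-C\eta)w}$, with $C$ independent of $\eta$.

**The sites that can be approached.** Let $\mathcal E_z$ be the event that either $\|z\|\le wD$, or there is an index $j$ such that:

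1. $y^0,\dots,y^j$ lie in $B(0,L)$ and pairwise satisfy (9);
2. $\|p_j^+-z\|\le wD$;
3. every function in $U_z$ is inert up to $j$.

By invariance, $\mathcal E_z$ depends only on $\Pi\setminus U_z$. It is therefore independent of $\mathcal A_z$.

Under condition 1, two iterates whose first coordinates differ by at most one are within distance $D$. The levels are $w^{2/3}$-Lipschitz. Thus, in every configuration, at most $CL(wD)^{d+1}$ of the events $\mathcal E_z$ occur.

**Combining the two.** Suppose $\nu_*=\infty$ and the conclusions of Lemmas 3 and 4 hold. By Lemma 1, some step $v=y^{\nu+1}-y^\nu$ has $\|v\|\le1$ and $\|P_\nu v\|\le1$. Let $z$ be the site nearest $p_\nu^+$. By (6) and (7),

$$V_\Pi(p_\nu^+,p_{\nu+1}^-)=(0,-w)+o(w).$$

Round the two points to $z$ and to a site vertically below $z$, and discard the slopes outside $G_\beta$. By (8) and Lemma 3(c), $\mathcal A_z$ occurs.

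So does $\mathcal E_z$. If $\|y^\nu\|\le2D$, then $\|z\|\le wD$. Otherwise, let $j$ be the first index with $\|y^j-y^\nu\|\le2D$. For $i\le j$, we have $\|y^i-y^\nu\|\ge D$. Therefore (8) and (9) imply (10) for $p=p_i^\pm$, $\hat z=z$, and some $R=O(w)$. This gives condition 3.

Consequently,

$$\mathbb P(\nu_*=\infty)\le o(1)+\sum_z\mathbb P(\mathcal E_z)\mathbb P(\mathcal A_z)\le o(1)+CL(wD)^{d+1}e^{-(J-C\eta)w}.$$

This tends to zero when $\eta$ and $\varepsilon_0$ are small relative to $\varepsilon$. ∎

### 3.4. Proof of the Upper Bound

A small gradient at one point need not stop the algorithm. We need a configuration that has essentially the same probability, but draws the iterates into a basin they cannot leave. The next lemma supplies it, in units of $w$.

**Lemma 5.** *For every $\varepsilon>0$, there are $\beta\in(0,1)$, $C_*>0$, and a measure $\Lambda_*=f\Lambda_0$ with the following properties.*

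*(a) The function $\log f$ is bounded and vanishes outside $U=\{|u|\le1,\ g\in G_\beta\}$, and*

$$\int(f\log f-f+1)\,d\Lambda_0\le J+\varepsilon.$$

*(b) For each $X\ge1$, there is a point $p_X=(Xe_1,t_X)$ with $|t_X-\mu_1X|\le C_*$ such that the following holds for all small $\delta'$, large $K$, and large $n$. Let $z=\hat z+wp_X$. Suppose that $\|p_j^+-z\|\le d+1$ and*

$$\|w^{-1}V_\Pi(\hat z+wp,\hat z+wp')-V_{\Lambda_*}(p,p')\|\le2\delta'\qquad\text{for all }p,p'\in B(p_X,K). \tag{11}$$

*Then $\|p_\nu^+-z\|\le Kw$ for all $\nu\ge j$.*

Take $\varepsilon$ so small that $L=e^{(J+4\varepsilon)w}$ is admissible. It suffices to show that $\mathbb P(\nu_*<\infty)\to0$. Apply Lemma 5 and set

$$\delta=\beta^2/8,\qquad R=(K_1(\delta)+C_*+2)w,\qquad X=1+\frac{4R}{\beta w}.$$

For each site $z$, put $\hat z=z-wp_X$ and redefine

$$U_z=\{\ell:\ g\in G_\beta,\ |\ell[\hat z]|\le w\}.$$

Choose $\delta'$ and $K$ to satisfy both Lemmas 4 and 5, and then choose $\varepsilon_0<\varepsilon$.

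**The probability of a trap.** Map $(u,g)\in U$ to the function with slope $g$ and $\ell[\hat z]=wu$. Let $\Lambda_z$ be the image of $w\Lambda_*|_U$. Let $\mathcal T_z$ be the event that the fluxes of $\Pi\cap U_z$ and $\Lambda_z$ differ by at most $\delta'w$ on $B(z,Kw)$.

Under the Poisson law $\mathbb P_*$ with intensity $\Lambda_z$, the proof of Lemma 3(b) gives $\mathbb P_*(\mathcal T_z)\to1$. By Lemma 5(a), the relative entropy of $\mathbb P_*$ with respect to the law of $\Pi\cap U_z$ is at most $(J+\varepsilon+o(1))w$. The entropy inequality yields

$$\mathbb P_*(\mathcal T_z)\log\frac1{\mathbb P(\mathcal T_z)}\le(J+\varepsilon+o(1))w+\log2.$$

Thus $\mathbb P(\mathcal T_z)\ge e^{-(J+2\varepsilon)w}$, uniformly in $z$.

**The number of opportunities.** Now let $\mathcal E_z$ be the event that $\operatorname{dev}_K(z,U_z^c)\le\delta'w$ and that, for some $j$, we have $\|p_j^+-z\|\le d+1$ with all of $U_z$ inert up to $j$. By invariance, $\mathcal E_z$ is independent of $\mathcal T_z$.

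On $\mathcal E_z\cap\mathcal T_z$, condition (11) holds, so all late points $p_\nu^+$ lie within $Kw$ of $z$. This can happen for only $O(w^{d+1})$ sites at once. Hence

$$\sum_z\mathbb P(\mathcal E_z)\le Cw^{d+1}e^{(J+2\varepsilon)w}. \tag{12}$$

On the other hand, let $j$ be an index from Lemma 4(b), and let $z$ be the site nearest $p_j^+$. For $i\le j$, the $y$-component of $p_i^\pm-\hat z$ is

$$(y^i-y^j)+wXe_1+O(1)\in\mathcal K_\delta.$$

By (8) and the choice of $R$ and $X$, condition (10) holds. Thus $\mathcal E_z$ occurs. Markov's inequality and (12) now give

$$\mathbb P(\nu_*<\infty)\le o(1)+\frac{10D}{L}\,Cw^{d+1}e^{(J+2\varepsilon)w}\to0.$$

This completes the proof of Theorem 1. ∎

## 4. The VaR in Large Dimension

Theorem 1 needs $w\to\infty$, however slowly. In large dimension, a different mechanism confines the iterates for narrow windows, including $w=1$. Subproblem (3) becomes an exact penalty for the constraint that the same $k$ observations remain trimmed.

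**Theorem 2.** *Fix $\alpha_0\in(0,1/2)$ and $B>0$. There are $c_0,C,d_0>0$ with the following property. In model (2), let $x^0$ be deterministic with $\|x^0-x^*\|\le B\sigma$, let $\alpha_0\le k/n\le1-\alpha_0$, and suppose that*

$$d_0\le d\le c_0n,\qquad 1\le w\le c_0\sqrt{d/\log d},\qquad 0\le\lambda\le d^{-1/2},\qquad \sigma\Big(\frac{\rho_\nu}n+c_\nu\Big)\le\frac{c_0}{w\log d}\quad\text{for all }\nu.$$

*Under rule (T3), with probability at least $1-1/d$, we have $\zeta^\nu=\zeta^0$ for all $\nu$ and $\Delta\le C\sigma d/n$.*

The proof is in Appendix E. We do not settle bounded $w$ in small dimension, or bounded $w$ under the other tie rules.

## Appendix A. Proof of Lemma 2

Condition on the pivot. The $k-1$ observations above it and the $n-k$ below it form two independent i.i.d. samples. Call an observation *local* if $|u_i|\le N\tau$, which has probability $O(\tau)$.

Replacing the two binomial counts of local observations by Poisson counts costs $O(\tau)$ in total variation. By (4), the resulting intensity is $(1+o(1))\,du\,\mathcal N(\mu+o(1),\Sigma)(dg)$, which has the stated form. Exchangeability gives the marks.

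We next decouple $G=A^\top A$ from the local data. Generate the nonlocal observations as initial segments of two infinite i.i.d. sequences. Form $G'$ from the same sequences and pivot, but with an independent copy of the local observations and their counts. Then $G'$ is independent of the local data, and

$$G-G'=O_{\mathbb P}(\sqrt{n\tau})=o_{\mathbb P}(\sqrt n).$$

With high probability, both matrices use the first $\lfloor(n-k)/2\rfloor$ terms of the lower sequence, and at least $cn$ of these have $|r_i|\le qs/2$. Condition on which terms these are and on all other data. This fixes $G-G'$.

The selected matrices $a_ia_i^\top$ are i.i.d. from a fixed law with nonsingular covariance on the symmetric matrices, and a sum of $d$ of them has a density. Under these conditions, the central limit theorem holds in total variation (Prokhorov's theorem; see Bally and Caramellino 2016). A shift of size $o(\sqrt n)$ therefore changes the law of their sum by $o(1)$. So we may replace $G$ by $G'$, jointly with the local data. Since $G'/n\to I$, part (b) follows with $\theta_\nu=(\rho_\nu+nc_\nu)/N$.

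Finally, whp $\max_i\|a_i\|\le\log n$, and $wL\log n=o(N\tau)$. Over $\mathbb B$, local residuals therefore keep their signs, and nonlocal absolute residuals stay strictly above or below all of $\mathbb B$. The expected number of local functions that meet $\mathbb B$ and have $\|g\|>w^{2/3}$ is at most $e^{O(w)-cw^{4/3}}\to0$. Thus whp all omitted observations are inert while the local iteration stays in $\mathbb B$, and the invariance argument applies. ∎

## Appendix B. Proof of Lemma 3

The restriction $|u|\le N\tau$ removes no function with $\|g\|\le w^{2/3}$ that meets $3\mathbb B$. For a given slope, the functions meeting a ball of radius $R$ occupy a $u$-interval of length $2R\|\bar g\|$. If $Z$ is the total weight of those with slopes in a set $G$, then for $\xi>0$,

$$\log\mathbb Ee^{\xi Z}\le CR\int_Ge^{(\xi+2)\|\bar g\|}\varphi_\mu(g)\,dg. \tag{13}$$

There are $e^{O(w)}$ lattice points in $2\mathbb B$. For $R=O(1)$, take $\xi$ large in (13). For $R=O(w)$ and $G=G_\beta^c$, take $\xi$ large and then $\beta$ small. Markov's inequality and a union bound prove (c).

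For fixed $p,p'$ at distance $R$, the flux is a compound Poisson sum. Its mean differs from the $\Lambda_0$-flux by $o(1)R$. The Gaussian moment bound used in (13) gives Bernstein's inequality

$$\mathbb P(\|V-\mathbb EV\|>x)\le C\exp(-c\min\{x,x^2/R\}),$$

uniformly under restriction to any deterministic $W$. Apply this to lattice pairs and control the rounding by (13). This proves (b). It also shows that whp, for some $K'=K'(\delta)$,

$$\|V_\Pi(p,p')-V_{\Lambda_0}(p,p')\|\le\delta\|p-p'\|+K'w\qquad\text{for all }p,p'\in\mathbb B. \tag{14}$$

Take $\delta$ small. Applying (14) to $0$ and $(y,\pm wL/2)$ shows that $p^\pm(y)\in\mathbb B$ when $\|y\|\le2L$. Then (5), (6), and (14) give (8), after adjusting $\delta$.

With $v=y'-y$, the subgradient (7) equals $(\Sigma+P_\nu)v+w\mu+O(\delta\|v\|)+O_\delta(w)$. Fix one small $\delta$ and take $K_0$ large. On the sphere $\|v\|=K_0w$, this vector has positive inner product with $v$. By convexity, the minimizer lies inside the sphere. ∎

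## Appendix C. Proof of Lemma 4

**Step 1: Bad sites are sparse.** We claim that, for some constant $m$, whp the bad sites in every ball of radius $2wD$ are covered by $m$ balls of radius $\sqrt D$.

Let $\|z-z'\|\ge\sqrt D$, and let $e$ be the unit vector along $z-z'$. A function of $\Pi$ meeting both $B(z,Kw)$ and $B(z',Kw)$ has $|\bar g^\top e|\le w^2/\sqrt D$. Under $\varphi_\mu$, we have $\mathbb P(|\bar g^\top e|\le x)\le Cx$ uniformly in $e$, because either the variance or the absolute mean of $\bar g^\top e$ is bounded below.

The total intensity of such functions is therefore at most $D^{-1/3}$. A union bound over the $e^{O(w)}$ pairs shows that whp each pair shares at most a constant number of functions.

If the claim fails, some ball contains bad sites $z_0,\dots,z_m$ at mutual distances greater than $\sqrt D$. Let $W_i$ consist of the functions that meet $B(z_i,Kw)$ and none of the other $m$ balls. The shared functions have total weight $O(w^{2/3})$. So, for each $i$, either $\operatorname{dev}_K(z_i,W_i)$ or $\operatorname{dev}_K(z_i,W_i\setminus U_{z_i})$ exceeds $\delta'w/2$.

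The sets $W_i$ are disjoint, so these events are independent. By Lemma 3(b), the sum of the probabilities over all tuples is at most

$$(CwL)^{d+1}(CwD)^{(d+1)m}(2e^{-cw})^{m+1}.$$

This tends to zero if $\varepsilon_0<c/(2d+2)$ and $m$ is large. We also take $\varepsilon_0$ so small that $D\le\sqrt L$.

**Step 2: Good steps point downhill.** Call an iterate good if the site nearest $p_\nu^+$ is good, and bad otherwise. For $K$ large, the ball of radius $Kw$ about this site contains $p_{\nu+1}^-$. By (5)–(7), the step $v$ from a good iterate satisfies

$$(\Sigma+P_\nu)v=-w\mu+O(\delta'w).$$

In particular, $\theta_\nu\|v\|=O(w)$, so $P_\nu$ may be replaced by $\theta_\nu I$. Since $\Sigma\mu=s^{-2}\mu$,

$$v=-\frac{w\mu}{s^{-2}+\theta_\nu}+O\Big(\frac{\delta'w}{1+\theta_\nu}\Big).$$

For small $\delta'$, this gives $-v\in\mathcal K_{\delta/4}$.

**Step 3: Proof of (a).** Consider a stretch of iterates inside a ball of radius $4D$. The levels are $w^{2/3}$-Lipschitz, so Step 1 covers the bad iterates in this ball by $m$ balls of radius $2\sqrt D$.

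Traverse the stretch. On reaching one of the $m$ balls, jump to the last visit to that ball and take one more step, unless the stretch has ended. Each ball is used at most once, and every other step is good. The start of the stretch minus its end therefore lies in $\mathcal K_{\delta/4}+B(0,5m\sqrt D)$.

Cut an arbitrary stretch into pieces, ending each piece when it first reaches distance $D$ from its start. Each complete piece contributes a vector of $\mathcal K_{\delta/2}$. Only the last piece leaves an error, which proves (9).

**Step 4: Proof of (b).** For each integer $a$ with $0\le5aD\le L-3D$, start at the first iterate of norm at least $5aD$ and stop after moving distance $D$. These pieces end before $\nu_*$ and are at mutual distance at least $D$.

Steps have length $O(w)$. Hence, by Step 1, each piece contains an iterate $y^j$ farther than $D^{3/4}$ from all bad iterates preceding $\nu_*$.

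Let $i<j$. If all of $y^i,\dots,y^{j-1}$ are good, then $y^i-y^j\in\mathcal K_{\delta/4}$. Otherwise, choose a bad index $i'\in[i,j)$. By (9),

$$(y^{i'}-y^j)_1\ge D^{3/4}/2,\qquad (y^i-y^{i'})_1\ge-D^{2/3}.$$

Thus $(y^i-y^j)_1\ge D^{3/4}/3$, and (9) gives $y^i-y^j\in\mathcal K_\delta$. ∎

## Appendix D. Proof of Lemma 5

**Step 1: The objective of a continuous measure.** Fix a small $\eta\in(0,1/3)$ and put $p^\circ=(0,1-\eta)$. Consider measures $\Lambda$ with a density $m(u,g)$ that is invariant under orthogonal maps of $g_\perp$ and satisfies

$$\min(\varphi_0,\varphi_\mu)\le m\le2(\varphi_0+\varphi_\mu).$$

Integration over $u$ gives

$$\langle V_\Lambda(p,p'),p'-p\rangle\ge c\|p'-p\|^2,\qquad\|V_\Lambda(p,p')\|\le C\|p'-p\|.$$

The function $\Psi(p)=\int\big((\ell[p])_+-1\{\ell[p^\circ]>0\}\,\ell[p]\big)\,d\Lambda$ has gradient $V_\Lambda(p^\circ,p)$. It is therefore strongly convex with Lipschitz gradient. So are

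$$H^+(y)=\min_t\Psi(y,t),\qquad H^-(y)=\min_t\{\Psi(y,t)+t\}.$$

The minimizers $t_\Lambda^+(y)$ and $t_\Lambda^-(y)$ solve $V_\Lambda^t(p^\circ,(y,t))=0$ and $-1$, respectively. Their difference lies between two positive constants.

Put $F_\Lambda=H^--H^+$. Its gradient is the $y$-flux from the upper level to the lower level, and is bounded. By symmetry, $\nabla H^\pm$ is parallel to $e_1$ on the $e_1$-axis.

**Step 2: A basin.** Choose

$$m(u,g)=\begin{cases}2\varphi_0(g),&-3\eta\le u\le\eta,\\ \varphi_0(g),&\eta<u\le1,\\ \varphi_\mu(g),&\text{otherwise.}\end{cases} \tag{15}$$

The integral in part (a) then equals $(1-\eta)J+4\eta(2J+2\log2-1)$, which is at most $J+\varepsilon$ for small $\eta$.

At $y=0$, the levels are $0$ and $1-\eta$, so $\nabla F_\Lambda(0)=0$. The Hessian of $\Psi$ is $\int\bar g\bar g^\top m(t-g^\top y,g)\,dg$. It is continuous at $(0,0)$ and at $(0,1-\eta)$, with values $2\operatorname{Diag}(\Sigma,1)$ and $\operatorname{Diag}(\Sigma,1)$.

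Hence $\nabla^2F_\Lambda(0)=2\Sigma-\Sigma\succ0$. There are thus radii $0<2r'<r\le1$ with

$$\max_{\|y\|\le2r'}F_\Lambda(y)<\min_{\|y\|=r}F_\Lambda(y). \tag{16}$$

**Step 3: The axis descends into the basin.** For $X>0$,

$$\partial_1F_\Lambda(Xe_1)=\int_{t_\Lambda^-(Xe_1)}^{t_\Lambda^+(Xe_1)}\psi(X,t)\,dt,\qquad \psi(X,t)=\int g_1\,m(t-g_1X,g)\,dg.$$

We show that $\psi(X,t)>0$ for $t\ge0$. The second copy of $\varphi_0$ in (15) contributes the first moment of a centered Gaussian over an interval with midpoint $(t+\eta)/X>0$. This is nonnegative.

For the remaining contribution, standardize $g_1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\mu=s\mu_1>0$. Since $\int\xi\phi(\xi)\,d\xi=0$, the contribution is a positive multiple of

$$\int_{-\infty}^{\xi_1}\chi+\int_{\xi_2}^{\infty}\chi,\qquad \chi(\xi)=\xi\,\big(\phi(\xi-\bar\mu)-\phi(\xi)\big),$$

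for some $\xi_1<\xi_2$. The function $\chi$ is negative on $(0,\bar\mu/2)$ and positive outside its closure. With $Z$ standard normal,

$$\int_{-\infty}^{\bar\mu/2}\chi=\bar\mu\,\Phi(-\bar\mu/2)>0,\qquad \int_0^\infty\chi=\mathbb E(Z+\bar\mu)_+-\mathbb EZ_+>0.$$

So every left tail integral and every right tail integral of $\chi$ is positive. This proves $\psi>0$.

The derivative in $X$ of $-V_\Lambda^t(p^\circ,(Xe_1,0))$ is $\psi(X,0)>0$. It follows that $t_\Lambda^-(Xe_1)\ge0$, and hence that $\partial_1F_\Lambda(Xe_1)>0$. As $X\to\infty$, we have $\psi(X,t)\to\mu_1$ uniformly in $t$. Therefore

$$\inf_{X\ge r'}\partial_1F_\Lambda(Xe_1)>0. \tag{17}$$

**Step 4: Restricting the slopes.** Define $\Lambda_*$ by using (15) for $g\in G_\beta$ and $\varphi_\mu$ otherwise. The integrand in (a) is nonnegative, so (a) holds.

As $\beta\to0$, the flux of $\Lambda_*$ converges to that of (15), uniformly in both arguments. By strong convexity, the levels and the objective gradients converge uniformly too. Fix $\beta$ so that (16) and (17) hold for $F_*=F_{\Lambda_*}$. From now on, $H^\pm$ refer to $\Lambda_*$.

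Set $t_X=t^+_{\Lambda_*}(Xe_1)$. Since $V_{\Lambda_*}-V_{\Lambda_0}$ is bounded, (5) gives $|t_X-\mu_1X|\le C_*$.

**Step 5: The iterates are captured.** Fix $X\ge1$ and rescale points by $p\mapsto(p-\hat z)/w$. Let $Y=B(0,X+K_3+3)\subset\mathbb R^d$, with $K_3$ a large constant. Choose $K$ so that $B(p_X,K)$ contains the unit neighborhoods of both level graphs of $\Lambda_*$ over $Y$. The constants below do not depend on $\delta'$.

We have $p_j^+=p_X+o(1)$. By (6), (11), and the monotonicity of $V^t$ in $t$, the empirical levels on $Y$ are within $O(\delta')$ of those of $\Lambda_*$. The rescaled empirical objective thus has gradient $\nabla F_*+O(\delta')$ almost everywhere on $Y$. For small $\delta'$, it also satisfies (16).

With $v=y'-y$, the subgradient (7), divided by $w$, becomes

$$\nabla H^-(y')-\nabla H^+(y)+P_\nu v+O(\delta').$$

Suppose $\|y\|\le X+2$. Because $H^-$ is strongly convex and $\nabla F_*$ is bounded, this vector has positive inner product with $v$ when $\|v\|=K_3$. So the step from $y$ has length at most $K_3$. At the minimizer, $P_\nu v$ is then bounded, and

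$$\nabla H^-(y')-\nabla H^+(y)+\theta_\nu v=O(\delta'). \tag{18}$$

By (17), there is $\vartheta\in(0,r']$ such that $\|\nabla F_*\|\ge c$ on the tube

$$T=\{y:\ r'\le y_1\le X+1,\ \|y_\perp\|\le\vartheta\}.$$

The tube contains $y^j$. For a step from $y\in T$ and small $\delta'$, equation (18) gives $\|v\|\ge c/(1+\theta_\nu)$. Strong convexity then gives

$$F_*(y')-F_*(y)\le-(c+\theta_\nu)\|v\|^2+O(\delta')\|v\|\le-\frac{c'}{1+\theta_\nu}.$$

Hence $\sum_\nu(1+\theta_\nu)^{-1}\le C$, where the sum runs over the steps from index $j$ up to and including the first exit from $T$.

Taking the inner product of (18) with $(0,y'_\perp)$ and using the symmetry gives

$$(c+\theta_\nu)\|y'_\perp\|\le(C+\theta_\nu)\|y_\perp\|+O(\delta').$$

The discrete Gronwall inequality now shows that $\|y_\perp^\nu\|=O(\delta')<\vartheta$, up to and including the first exit.

That exit cannot have $y_1>X+1$, because $F_*$ has decreased and (17) holds. So either the iterates stay in $T$ forever, or the polygonal path crosses $y_1=r'$ at a point of norm at most $2r'$. In the second case, Lemma 1 and the empirical version of (16) prevent it from ever reaching $\|y\|=r$ again. In both cases, $p_\nu^+\in B(p_X,K)$ for all $\nu\ge j$. ∎

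## Appendix E. Proof of Theorem 2

Here we use unscaled variables. Put $y=x-x^0$, $u_i=|r_i|-t_0$, $\ell_i(y)=|r_i|+g_i^\top y$, and $S=\{i:u_i\ge0\}$. Number the observations so that $|u_1|\le|u_2|\le\cdots$. By (4),

$$g_i=|r_i|h/s^2+\Sigma^{1/2}\gamma_i,$$

where the $\gamma_i$ are i.i.d. standard Gaussian vectors independent of $u$. The constants $c,C,C_1$ below do not depend on $c_0$. With probability at least $1-1/d$, the following three statements hold.

(i) We have $c\le t_0\le C$ and $\|A\|^2\le Cn$. The $C_1d$ observations nearest to $t_0$ on each side have $|u_i|\le Cd/n$, and $|u_j|\ge cj/n$ for all $j>d/2$. The bounds on $u$ follow from Chernoff's inequality conditionally on $t_0$.

(ii) Pair these nearest observations, one from each side. For every unit vector $e$, some pair $i\in S$, $j\notin S$ has $\gamma_i^\top e\le-1$ and $\gamma_j^\top e\ge1$. Indeed, these events have a fixed positive probability and form a class of VC dimension $O(d)$, so it suffices to take $C_1$ large.

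(iii) For each $i\le\min(n,d^2)$, there is a unit vector $v_i$ with $v_i^\top g_i\ge\sqrt d/2$ such that, for $j\ne i$,

$$v_i^\top g_j=0\quad(j\le d/2),\qquad |v_i^\top g_j|\le C\sqrt{\log j}\quad(j>d/2).$$

To construct $v_i$, project $g_i$ onto the orthogonal complement of $h$ and of the $g_j$ with $j\le d/2$, $j\ne i$, and normalize. The projections of the $g_j$ onto $h^\perp$ are independent standard Gaussians. Gaussian tail bounds and a union bound give the claim.

Define the cell

$$\mathcal C=\{(y,t):\ \ell_i(y)\ge t\ \ (i\in S),\quad |\ell_i(y)|\le t\ \ (i\notin S)\}.$$

It contains $(0,t_0)$. For $(y,t)\in\mathcal C$, apply (ii) in the direction of $\Sigma^{1/2}y$. The inequalities $\ell_i(y)\ge t\ge\ell_j(y)$ give $2\|\Sigma^{1/2}y\|\le C(d/n)(1+\|y\|)$, and then

$$\|y\|+|t-t_0|\le Cd/n. \tag{19}$$

In particular, $t>0$ on $\mathcal C$.

Suppose inductively that $\zeta^\nu=\zeta^0$ and that $(y^\nu,t^\nu)\in\mathcal C$ for some $t^\nu$. Let $(y,t)$ minimize

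$$wt+w\lambda\|x^0+y\|_1+\tfrac12\|y-y^\nu\|^2_{M_\nu}$$

over $\mathcal C$. Comparison with $(y^\nu,t^\nu)$ gives $\|y-y^\nu\|^2_{M_\nu}\le Cwd/n$. Hence $\|M_\nu(y-y^\nu)\|^2\le Cc_0d/\log d$.

At most one constraint per observation is active. The optimality conditions give signed multipliers $\omega_i$, nonpositive on $S$, with

$$\sum_i\omega_ig_i=-\xi,\qquad \sum_{i\notin S}|\omega_i|-\sum_{i\in S}|\omega_i|=w,\qquad \xi\in w\lambda\,\partial\|\cdot\|_1(x^0+y)+M_\nu(y-y^\nu).$$

Put $W=w+\|\xi\|\le C\sqrt{c_0d/\log d}$. Each constraint of observation $i$ has slack at least $|u_i|$ at $(0,t_0)$. Complementarity and (19) yield

$$\sum_i|\omega_i||u_i|\le w(t_0-t)-\xi^\top y\le CWd/n.$$

Thus $\sum_{j>d/2}j|\omega_j|\le CWd$, which gives $|\omega_i|\le CW/d$ for $i>d^2$. For $i\le d^2$, the inner product with $v_i$ gives

$$\tfrac12\sqrt d\,|\omega_i|\le\|\xi\|+C\sum_{j>d/2}|\omega_j|\sqrt{\log j}\le CW\sqrt{\log d}.$$

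For small $c_0$, all $|\omega_i|$ are therefore less than one.

Define $\zeta'_i=\zeta_i^0+\operatorname{sign}(r_i)\omega_i$. Its magnitudes lie in $[0,1]$ and sum to $k+w$. They equal one where the absolute residual at $x^0+y$ exceeds $t$, and zero where it is below $t$. Its nonzero entries have the signs of the residuals.

So $\zeta'$ is a subgradient of $\|\cdot\|_{(k+w)}$ at $A(x^0+y)-b$, and $A^\top(\zeta'-\zeta^0)+\xi=0$. This is the optimality condition of (3), whence $x^{\nu+1}=x^0+y$. Since $(y,t)\in\mathcal C$, the vector $\zeta^0$ remains a subgradient of $\|\cdot\|_{(k)}$, and (T3) keeps it. The induction and (19) prove the theorem. ∎
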